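# Self-Normalized Confidence Bounds for Data Selected in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized martingale inequalities supply the confidence sets of many algorithms that learn from adaptively collected data. They require the decision to use an observation to be made before its noise is seen. This fails when a learner holds data-dependent prefixes of several asynchronous streams, or when feedback is dropped because of its value. The usual repair is a union bound, whose cost grows with the horizon. In this paper, we determine the true price of such selection. For every class of selection rules, after inflating the classical bound by any fixed factor above one, the price is additive, free of the dimension, and equal up to constants to a combinatorial quantity that we call the discounted entropy. It is bounded independently of the horizon exactly when an ordered eluder dimension is finite. For $N$ streams we also find the exact leading constant. In particular, adding $\sqrt{2N}$ to the classical radius gives a confidence ellipsoid that is valid for all prefixes at once.

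## 1 Introduction

The self-normalized inequality for vector-valued martingales [1, 2] is a basic tool in bandits, reinforcement learning and adaptive control. It gives least squares in $d$ dimensions a confidence ellipsoid of squared radius $O(d\log T)$ over a horizon $T$, however the covariates are chosen. The proof allows the learner to skip observations, provided that each decision to skip is made in advance.

Many learning systems violate this condition. In asynchronous federated learning [3, 4], a server holds a prefix of each client's stream, and the length of that prefix can depend on the rewards in it. With reward-dependent delays [5], whether a reward has arrived depends on its value. An analyst may also discard outliers or return to an earlier point of an experiment [6]. In these cases the selected noise is no longer a martingale. For $N$ streams, treating each stream separately gives squared radius $O(Nd\log T)$, and a union bound over prefix lengths gives $O((d+N)\log T)$. This raises the question: how much wider must a confidence set be when its data are selected in hindsight?

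We answer this question for every class of selection rules, with upper and lower bounds that match up to constants. The upper bound approximates a set chosen in hindsight by an online selector that is corrected only occasionally. The description length of these corrections is paid partly by the complexity of the class and partly by the variance of the selected data, which removes the dependence on the horizon.

We then study asynchronous streams in more detail. We obtain squared radius $O(d\log T+N)$ and determine, as $N\to\infty$, the exact trade-off among the number of streams, the log-determinant and the confidence level.

## 2 Related Work

The method of mixtures for self-normalized processes was developed by de la Peña et al. [1] and applied to linear bandits by Abbasi-Yadkori et al. [2]. Lai and Wei [7] and Lattimore [8] showed that adaptive covariates force a logarithmic factor even on a single stream; see also Chen et al. [9]. He et al. [4] pointed out that the inequality does not apply directly to the data held by an asynchronous server. They applied it to each client separately and controlled the loss by limiting the amount of unsent data. Kaufmann and Koolen [10] proved bounds of order $N\log\log T$ when each stream estimates its own scalar mean. Their result is sharper for that special design, but does not cover general adaptive covariates.

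A related line of research corrects the running maximum of a test martingale by mixing stopped copies of it [11, 12, 13]. We use this construction unchanged for streams. Our contribution there is to apply it inside the Gaussian mixture and to prove that the result is asymptotically exact.

For general classes, sequential covering [14, 15] gives a price $O(\ell\log T)$, where $\ell$ is the Littlestone dimension [16]. Alon et al. [17] removed the logarithm from the unnormalized deviation bound, obtaining $O(\sqrt{\ell T})$ by chaining randomized online covers. Our upper bound builds on their idea and on PAC-Bayesian chaining [18]. The additional difficulty is that our bound must scale with the variance of the selected set, under arbitrary predictable weights. The logarithm is then sometimes necessary, and $\ell$ does not determine the answer. For independent data, analogous localized bounds involve the star number and local entropy [19, 20]. To our knowledge, no such characterization was known for adaptive data.

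## 3 Preliminaries

In this section, we recall the classical inequality, formulate selection in hindsight, and explain why the classical argument fails.

### 3.1 Adaptively Collected Data

Let $(\mathcal G_t)_{t\ge0}$ be a filtration. Round $t$ produces a tag $z_t$ in a countable set, a covariate $x_t\in\mathbb R^d$, and a noise $\eta_t$. The tag and covariate are predictable, that is, $\mathcal G_{t-1}$-measurable. The noise is $\mathcal G_t$-measurable and satisfies
$$\mathbb E[e^{s\eta_t}\mid\mathcal G_{t-1}]\le e^{s^2/2}\qquad\text{for all }s\in\mathbb R.$$

We fix a set of *admissible* finite tag sequences, closed under taking subsequences, and require $(z_1,\dots,z_t)$ to be admissible for every $t$. A *selection rule* is a map $f$ from tags to $\{0,1\}$. A blank tag, rejected by every rule, may be inserted anywhere, which lets the process idle or end. For a fixed $V_0\succ0$, define
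$$S_t(f)=\sum_{s\le t}f(z_s)\eta_sx_s,\qquad V_t(f)=V_0+\sum_{s\le t}f(z_s)x_sx_s^\top .$$
For a single rule, Theorem 1 of [2] states that with probability at least $1-\delta$, for all $t$,
$$\|S_t(f)\|^2_{V_t(f)^{-1}}\le\log\frac{\det V_t(f)}{\det V_0}+2\log\frac1\delta .$$

### 3.2 Selection in Hindsight

Let $\mathcal F$ be a countable class of rules containing the zero rule. The rule in use may depend on all the data, so we need a bound that is uniform over $\mathcal F$.

**Definition (Price of selection).** For $\alpha\in(0,1)$, the price $c_\alpha(\mathcal F)$ is the least $c\le\infty$ with the following property. For every $d$, $V_0$, process and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\alpha\|S_t(f)\|^2_{V_t(f)^{-1}}\le\log\frac{\det V_t(f)}{\det V_0}+2\log\frac1\delta+2c\qquad\text{for all }t\text{ and all }f\in\mathcal F.\tag{1}$$

Our main example is **$N$ streams**. The $j$-th observation of stream $i$ has tag $(i,j)$, and a sequence is admissible if $j$ increases within each stream. A *cut* $(n_1,\dots,n_N)$ is the rule $f(i,j)=\mathbf 1\{j\le n_i\}$. The interleaving and the covariates may depend on the past of all streams.

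**Challenges.**

- *Selection creates bias.* Suppose that $N$ streams each contain one random sign, with $x_t=V_0=1$. Keeping only the positive signs gives $S^2/V\approx N/2$, whereas $\log V\approx\log N$.
- *Counting rules overstates the bias.* There are infinitely many cuts, and most are close to others. Closeness depends on adaptive covariates, so a cover cannot be chosen after seeing them.

## 4 Methodology

In this section, we introduce the complexity measure and the online selector, characterize the price, and then sharpen the result for streams. All proofs are in the appendix.

### 4.1 Discounted Entropy and the Online Selector

**• Complexity measure.** A labeled sequence $((z_1,y_1),\dots,(z_n,y_n))$ is *realizable* if its tags are admissible and some $f\in\mathcal F$ has $f(z_j)=y_j$ for all $j$. Consider a finite binary tree in which every internal node carries a tag and has two outgoing edges, labeled $0$ and $1$. The tree is *shattered* if every root-to-leaf path is realizable. As in [21], it need not be balanced. Its *weight* is
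$$\sum_{\text{leaves}}4^{-(\text{number of ones on the path to the leaf})}.$$
The **discounted entropy** $H=H(\mathcal F)$ is the supremum of the logarithm of this weight over shattered trees. The discount reflects that every selected observation adds to the variance by which the noise is normalized.

**• Potential.** Assume $H<\infty$. For a realizable sequence $\sigma$, let $Z(\sigma)$ be the supremum of the weights of trees whose paths are all realizable when appended to $\sigma$. Set $Z(\sigma)=0$ for other sequences. Then $Z(\emptyset)=e^H$, and the one-leaf tree shows that $Z(\sigma)\ge1$ for realizable $\sigma$.

For a tag $z$, write $Z_y=Z(\sigma\cdot(z,y))$, where the dot denotes appending. We have
$$\max(Z_0,Z_1)\le Z(\sigma),\qquad Z_0+\tfrac14Z_1\le Z(\sigma).\tag{2}$$
The first inequality holds because subsequences of realizable sequences are realizable. If both extensions are realizable, the second follows by joining two trees at a root tagged $z$. Otherwise it follows from the first.

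**• Online selector.** Algorithm 1 receives tags and real weights $w_t$. It never uses the current noise, so its outputs are predictable once its coins are fixed. It is only a device for the analysis, and the confidence set does not require running it.

> **Algorithm 1: Online selector**
>
> **Input:** $\varepsilon>0$. **Initialize:** $\sigma=\emptyset$.
>
> For $t=1,2,\dots$:
>
> 1. Observe $(z_t,w_t)$ and compute $Z_y=Z(\sigma\cdot(z_t,y))$ for $y\in\{0,1\}$.
> 2. Set the guess $g_t=\mathbf 1\{Z_1>\frac45Z(\sigma)\}$ and the distribution $p_t(y)=4^{-y}Z_y/(Z_0+Z_1/4)$.
> 3. With probability $\mu_t=1-e^{-\varepsilon w_t^2}$, *refresh*: output $\hat y_t\sim p_t$ and append $(z_t,\hat y_t)$ to $\sigma$.
> 4. Otherwise output $\hat y_t=g_t$.

The sequence $\sigma$ stays realizable, so at least one $Z_y$ is positive and $p_t$ is well defined.

### 4.2 Theoretical Analysis

**• Construction of the confidence bound.** Write
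$$W_t(f)=\sum_{s\le t}f(z_s)w_s^2,\qquad X_t(f)=\sum_{s\le t}f(z_s)\Big(w_s\eta_s-\frac{w_s^2}2\Big),\qquad K=\frac H{\log(5/4)}.$$
We first show that a small change of measure makes the selector follow any given rule.

**Lemma 1 (Tracking a rule).** *Fix admissible tags and weights for rounds $1,\dots,t$, and let $P$ be the law of the trajectory of Algorithm 1. For every $f\in\mathcal F$ and $R\ge1$, there is a law $Q$ such that*
$$\mathrm{KL}(Q\|P)\le H+K\log(4R)+\varepsilon W_t(f)\log4,\qquad \mathbb E_Q\sum_{s\le t}w_s^2\,|\hat y_s-f(z_s)|\le\frac K{\varepsilon R}.$$

Neither bound involves the number of rounds. The term in $W_t(f)$ can be absorbed by the negative drift of $X_t(f)$, which lets us chain over geometrically increasing $R$.

Call $\mathcal F$ *$(\alpha,c)$-dominated* if there are measurable functions $Y_t$ of $(z_s,w_s,\eta_s)_{s\le t}$ with the following property. For every process and every predictable $(w_t)$, the sequence $(Y_t)$ is a nonnegative supermartingale with $Y_0=1$, and
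$$\alpha X_t(f)\le c+\log Y_t\qquad\text{for all }t\text{ and all }f\in\mathcal F.$$

**Lemma 2 (Domination).** *For $\alpha\in[\frac12,1)$, a class with $H<\infty$ is $(\alpha,c)$-dominated with $c=H\big(53+14\log\frac1{1-\alpha}\big)$.*

**Lemma 3 (Mixture).** *If $\mathcal F$ is $(\alpha,c)$-dominated, then $c_\alpha(\mathcal F)\le c$.*

For the converse, we let the process follow a random path in a shattered tree and make the noise large on the edges labeled one. Together these arguments give our main result.

**Theorem 4 (Price of selection).** *For every class $\mathcal F$ and every $\alpha\in[\frac12,1)$,*
$$\frac H4-2\ \le\ c_\alpha(\mathcal F)\ \le\ H\Big(53+14\log\frac1{1-\alpha}\Big).$$
*The lower bound holds already for $d=1$, and includes the case $H=\infty$.*

**• Relation to other dimensions.** Let $\ell$ be the largest depth of a complete shattered tree, which is the Littlestone dimension along admissible sequences. Let $m$ be the largest length of an admissible sequence $z_1,\dots,z_m$ such that, for each $j$, some rule accepts $z_j$ and rejects $z_1,\dots,z_{j-1}$. This is the eluder dimension [22, 23] centered at the zero rule, restricted to admissible orders.

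**Proposition 5.** *The price is finite if and only if $m$ is finite. If $1\le m<\infty$, then*
$$\max\Big\{\ell\log\tfrac54,\ \log\big(1+\tfrac m4\big)\Big\}\le H\le\min\Big\{m\log\tfrac43,\ \ell\log\big(e(1+\tfrac m\ell)\big),\ \log|\mathcal F|\Big\}.$$

Here and in Table 1, the price refers to any fixed $\alpha\in[\frac12,1)$. Since $m\le T$ over a horizon $T$, Theorem 4 recovers both the union bound and the sequential covering bound up to constants. Table 1 shows where it improves on them.

**Table 1.** Price of selection over a long horizon $T$, up to an additive constant.

| Selected data | Union bound | True price |
|---|---|---|
| Prefixes of $N$ streams | $O(N\log(eT/N))$ | $\Theta(N)$ |
| A down-set of a causal order of width $N$ | $O(N\log(eT/N))$ | $\Theta(N)$ |
| A prefix with at most $k\ge1$ observations removed | $O(k\log(eT/k))$ | $\Theta(k)$ |
| A window of consecutive rounds | $O(\log T)$ | $\Theta(\log T)$ |

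**• Exact constants for asynchronous streams.** For $D\ge0$, define
$$\rho(N,D)=2Nv,\qquad\text{where }v\ge1\text{ solves }\ v-1-\log v=D/N.$$
This function satisfies $2D+2N\le\rho(N,D)\le(\sqrt{2D}+\sqrt{2N})^2$.

**Theorem 6 (Upper bound for streams).** *For $N$ streams and $\alpha\in(0,1)$, we have $c_\alpha\le N\log\frac1{1-\alpha}$. Consequently, for any fixed $\Gamma\ge0$, with probability at least $1-\delta$, every time $t$ and cut $f$ with $\frac12\log\frac{\det V_t(f)}{\det V_0}\le\Gamma$ satisfy*
$$\|S_t(f)\|^2_{V_t(f)^{-1}}\le\rho\big(N,\Gamma+\log(1/\delta)\big).$$

**Corollary 7 (Confidence ellipsoid for all cuts).** *Let $r_t=\langle\theta_\star,x_t\rangle+\eta_t$, $\|x_t\|\le1$ and $V_0=\lambda I$. Let $\hat\theta_t(f)=V_t(f)^{-1}\sum_{s\le t}f(z_s)r_sx_s$. With probability at least $1-\delta$, for all $t\le T$ and all cuts $f$,*
$$\|\hat\theta_t(f)-\theta_\star\|_{V_t(f)}\le\sqrt{d\log\Big(1+\frac T{d\lambda}\Big)+2\log\frac1\delta}+\sqrt{2N}+\sqrt\lambda\,\|\theta_\star\|.$$

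The corollary makes no assumption about the protocol that determines the prefixes. Our last result shows that $\rho$ cannot be improved to first order, however its second argument is divided between the log-determinant and the confidence level.

**Theorem 8 (Lower bound for streams).** *Fix $a,b\ge0$ with $a+b>0$, and $\zeta\in(0,1)$. For all large $N$, there is a process with $N$ streams, $d=2$, $V_0=I$, $\|x_t\|\le1$ and independent uniform signs as noise, for which the following holds. With probability at least $e^{-(b+\zeta)N}$, some cut satisfies*
$$\tfrac12\log\det V\le(a+\zeta)N\qquad\text{and}\qquad\|S\|^2_{V^{-1}}\ge\rho\big(N,(a+b)N\big)-\zeta N.$$
*If $b=0$, the probability is at least $1-\zeta$. In particular, for each fixed $\alpha\in(0,1)$,*
$$c_\alpha=(1+o(1))\,N\log\frac1{1-\alpha}\qquad\text{as }N\to\infty.$$

## 5 Conclusion

We characterized the cost of selecting adaptively collected data in hindsight by the discounted entropy of the selection class. For prefixes of streams, causal orders and deletions, this removes the logarithm of the horizon from the price. For windows, it shows that the logarithm is necessary.

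Two questions remain. We have not optimized the constants in Theorem 4, and Theorem 8 identifies the constant only as $N\to\infty$. Also, the general lower bound uses skewed noise, so particular noise distributions may admit a smaller price.

## Appendix A. Technical Lemmas

The first three lemmas are standard.

**Lemma 9 (Ville).** *If $M$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\sup_tM_t\ge\xi)\le1/\xi$ for $\xi\ge1$. Hence $\mathbb E\sup_tM_t^{\theta}\le1/(1-\theta)$ for $\theta\in(0,1)$.*

**Lemma 10 (Donsker–Varadhan).** *For laws $Q\ll P$ on a finite set and any real function $g$, we have $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$.*

**Lemma 11 (Kearns–Saul [24, 25]).** *Let $y\sim\mathrm{Bernoulli}(p)$ with $0<p<\frac12$, and let $s_p^2=\frac{1-2p}{2\log((1-p)/p)}$. Then $\mathbb Ee^{u(y-p)}\le e^{u^2s_p^2/2}$ for all real $u$.*

**Lemma 12 (Running maximum [11, 12, 13]).** *Let $M$ be a nonnegative supermartingale with $M_0=1$. Write $M_t^*=\max_{s\le t}M_s$ and $\tau_\xi=\inf\{t:M_t\ge\xi\}$. For $\alpha\in(0,1)$, define*
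$$U_t=1-\alpha+\int_1^\infty\alpha(1-\alpha)\,\xi^{\alpha-2}M_{t\wedge\tau_\xi}\,d\xi .$$
*Then $U$ is a supermartingale with $U_0=1$, and it is a martingale if $M$ is. Moreover,*
$$U_t\ge(1-\alpha)(M^*_t)^\alpha,\qquad U_t-U_{t-1}=\alpha(M^*_{t-1})^{\alpha-1}(M_t-M_{t-1}).$$
*If $M_t\le(1+\epsilon)M_{t-1}$ for all $t$, then $U_t\le(1+\epsilon)(M_t^*)^\alpha$, and $U_t\le(1-\alpha+\epsilon)(M_t^*)^\alpha$ whenever $M_t\le\epsilon$.*

*Proof.* The density has total mass $\alpha$, so $U$ is an average of the constant $1$ and stopped copies of $M$. Levels $\xi\le M_t^*$ have stopped at a value at least $\xi$, which gives the lower bound. The remaining levels have mass $\alpha(M_t^*)^{\alpha-1}$ and still follow $M$, which gives the increment formula.

Under the growth condition, each stopped value is at most $(1+\epsilon)\xi$. Therefore
$$U_t\le(1+\epsilon)(1-\alpha)(M_t^*)^\alpha+\alpha M_t(M_t^*)^{\alpha-1}.$$
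Both upper bounds follow from $M_t^*\ge\max(1,M_t)$. ∎

## Appendix B. Proof of Lemma 1

Let $y_s=f(z_s)$. Define $Q$ by modifying Algorithm 1 in two ways. Every refresh outputs and appends the label $y_s$. When $g_s\ne y_s$, the refresh probability is raised to $\nu_s=1-e^{-R\varepsilon w_s^2}$, which lies in $[\mu_s,R\mu_s]$. Call a refresh with $g_s\ne y_s$ a *correction*.

Under $Q$, the sequence $\sigma$ is realized by $f$. Thus $Z(\sigma)\ge1$ and $p_s(y_s)>0$ throughout, and $Q\ll P$.

**• Number of corrections.** By (2), $Z(\sigma)$ never increases. If $g_s=0$ and $y_s=1$, then $Z_1\le\frac45Z(\sigma)$. If $g_s=1$ and $y_s=0$, then $Z_0\le Z(\sigma)-Z_1/4\le\frac45Z(\sigma)$. Every correction therefore multiplies the potential by at most $4/5$, and there are at most $K$ corrections.

**• Approximation error.** We have $\hat y_s\ne y_s$ only if the guess is wrong and no refresh occurs. Using $ue^{-u}\le1-e^{-u}$,
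$$\mathbb E_Q\sum_sw_s^2|\hat y_s-y_s|=\mathbb E_Q\sum_{s:\,g_s\ne y_s}w_s^2e^{-R\varepsilon w_s^2}\le\frac1{\varepsilon R}\,\mathbb E_Q\sum_{s:\,g_s\ne y_s}\nu_s\le\frac K{\varepsilon R}.$$
The last step holds because the final expectation is the expected number of corrections.

**• Divergence.** Rounds with $w_s=0$ contribute nothing. In any other round, let $q_s\in\{\mu_s,\nu_s\}$ be the refresh probability under $Q$. The conditional divergence is
$$q_s\log\frac{q_s}{\mu_sp_s(y_s)}+(1-q_s)\log\frac{1-q_s}{1-\mu_s}\le q_s\mathbf 1\{g_s\ne y_s\}\log R+q_s\log\frac1{p_s(y_s)}.$$
The chain rule gives
$$\mathrm{KL}(Q\|P)\le K\log R+\mathbb E_Q\sum_{\text{refreshes }s}\log\frac1{p_s(y_s)}.$$

By (2), $p_s(y)\ge4^{-y}Z_y/Z(\sigma)$. The last sum therefore telescopes to at most $H+J\log4$, where $J$ is the number of appended ones. At most $K$ of these are corrections. The expected number of the others is at most $\sum_sy_s\mu_s\le\varepsilon W_t(f)$. Hence $\mathbb E_QJ\le K+\varepsilon W_t(f)$, which proves the lemma. ∎

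## Appendix C. Proof of Lemma 2

Set
$$\beta=\frac{1-\alpha}3\le\frac16,\qquad\varepsilon=\frac\beta5,\qquad R_j=\frac{5\cdot4^j}{\beta^2},\qquad\gamma_0=1-\beta,\qquad\gamma_j=\frac{2^j}\beta\quad(j\ge1).$$
For a sequence $y$ with entries in $\{-1,0,1\}$, write $\Xi_t(y)=\sum_{s\le t}y_sw_s\eta_s$ and $W_t(y)=\sum_{s\le t}|y_s|w_s^2$. We identify a rule $f$ with the sequence $(f(z_s))_s$.

**• The supermartingale.** Let $\hat y,\hat y'$ be two runs of Algorithm 1, with coins independent of each other and of the data. Averaging over the coins only, define
$$Y_t^0=\mathbb E\exp\Big(\gamma_0\Xi_t(\hat y)-\frac{\gamma_0^2}2W_t(\hat y)\Big),\qquad Y_t^j=\mathbb E\exp\Big(\gamma_j\Xi_t(\hat y-\hat y')-\frac{\gamma_j^2}2W_t(\hat y-\hat y')\Big)\quad(j\ge1).$$
For fixed coins the outputs are predictable, so each $Y^j$ is a nonnegative supermartingale starting at one. Furthermore,
$$\sum_{j\ge0}\frac1{\gamma_j}=\frac1{1-\beta}+\beta\le1+3\beta=2-\alpha\le\frac1\alpha .$$
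Thus
$$Y_t=\Big(1-\sum_{j\ge0}\frac\alpha{\gamma_j}\Big)+\sum_{j\ge0}\frac\alpha{\gamma_j}Y_t^j$$
is also a nonnegative supermartingale starting at one.

**• Chaining.** The rest of the argument is pathwise. Fix the data, $t$ and $f$, and write $W=W_t(f)$. Let $Q_j$ be the law from Lemma 1 with $R=R_j$. Its approximation error is at most $e_j=K\beta4^{-j}$. Its divergence $D_j$ satisfies
$$D_j\le B+jK\log4+\varepsilon W\log4,\qquad B=H+K\log(20/\beta^2).$$

Let $m_j=\mathbb E_{Q_j}\Xi_t(\hat y)$. Since $e_j\to0$, we have $Q_j(\hat y_s\ne f(z_s))\to0$ whenever $w_s\ne0$. Hence $m_j\to\Xi_t(f)$. Lemma 10, applied to $Q_0$ and to $Q_j\otimes Q_{j-1}$, gives
$$m_0\le\frac{\gamma_0}2(W+e_0)+\frac{D_0+\log Y^0_t}{\gamma_0},\qquad m_j-m_{j-1}\le\frac{\gamma_j}2(e_j+e_{j-1})+\frac{D_j+D_{j-1}+\log Y_t^j}{\gamma_j}.$$

We sum these inequalities, using $1/\gamma_0+2\sum_{j\ge1}1/\gamma_j\le1.54$. The resulting terms are bounded as follows.

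- The coefficient of $W$ is at most $\frac{1-\beta}2+1.54\,\varepsilon\log4\le\frac12$.
- The terms in $e_j$ total at most $K\beta/2+5K/2\le2.6K$.
- The other parts of the divergences total at most $1.54B+\beta K\log4\sum_{j\ge1}(2j-1)2^{-j}\le1.54B+0.7K$.
- By concavity of the logarithm, $\limsup_{J\to\infty}\sum_{j\le J}(\alpha/\gamma_j)\log Y_t^j\le\log Y_t$.

Therefore
$$X_t(f)=\Xi_t(f)-\frac W2\le1.54B+3.3K+\frac1\alpha\log Y_t .$$
Finally, $K\le4.5H$ and $\log(20/\beta^2)\le5.2+2\log\frac1{1-\alpha}$. Hence $1.54B+3.3K\le H(53+14\log\frac1{1-\alpha})$. Multiplying by $\alpha\le1$ completes the proof. ∎

## Appendix D. Proof of Lemma 3 and Theorem 4

*Proof of Lemma 3.* For $u\in\mathbb R^d$, let $Y_t(u)$ be the dominating supermartingale for the weights $w_t=\langle u,x_t\rangle$. Let $\pi=\mathcal N(0,(\alpha V_0)^{-1})$ and $\bar Y_t=\int Y_t(u)\,\pi(du)$. By Tonelli's theorem, $\bar Y$ is a nonnegative supermartingale starting at one. For every $t$ and $f$, with $S=S_t(f)$ and $V=V_t(f)$,
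$$e^c\,\bar Y_t\ge\int\exp\Big(\alpha\langle u,S\rangle-\frac\alpha2\|u\|^2_{V-V_0}\Big)\pi(du)=\sqrt{\frac{\det V_0}{\det V}}\exp\Big(\frac\alpha2\|S\|^2_{V^{-1}}\Big).$$
By Lemma 9, $\sup_t\bar Y_t\le1/\delta$ with probability at least $1-\delta$. Taking logarithms gives (1). ∎

*Proof of Theorem 4.* The upper bound follows from Lemmas 2 and 3.

For the lower bound, fix a shattered tree of weight $Z$. Walk down from the root so that each leaf is reached with probability $4^{-\text{ones}}/Z$. Let $p_t\in(0,1)$ be the conditional probability of taking the edge labeled one at step $t$, and let $y_t$ be the label taken. With $h$ denoting binary entropy, the chain rule gives
$$\log Z=\mathbb E\sum_t\big(h(p_t)-p_t\log4\big).$$
Terms with $p_t\ge\frac12$ are nonpositive. For $p<\frac12$, we have $h(p)=p\log\frac{1-p}p-\log(1-p)$, and $-\log(1-p)\le p\log4$ by convexity. Hence
$$\log Z\le\mathbb E\sum_{t:\,p_t<1/2}p_t\log\frac{1-p_t}{p_t}.\tag{3}$$

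Now define a process with $d=1$ and $V_0=1$, adapted to the walk. The tag $z_t$ is that of the current node. If $p_t<\frac12$, set
$$x_t=\frac{1-p_t}{s_{p_t}},\qquad\eta_t=\frac{y_t-p_t}{s_{p_t}}.$$
Otherwise set $x_t=\eta_t=0$. After a leaf is reached, the process idles. The noise condition holds by Lemma 11. When $p_t<\frac12$, the inequality $(1-p_t)^2\ge1-2p_t$ gives $x_t^2\ge2\log\frac{1-p_t}{p_t}$.

Some $f\in\mathcal F$ realizes the path taken. Since $\eta_t=x_t$ whenever $y_t=1$, this rule has $S=A$ and $V=1+A$, where $A=\sum_ty_tx_t^2$. By (3), $\mathbb EA\ge2\log Z$. Using $\alpha\ge\frac12$ and $\log(1+A)\le1+A/4$,
$$G:=\frac{\alpha S^2}V-\log V\ge\frac{A-1}2-1-\frac A4=\frac A4-\frac32 .$$
If (1) holds with price $c$ for every $\delta$, then $\Pr(G>2c+2s)\le e^{-s}$ for all $s>0$. Hence $\mathbb EG\le2c+2$, and so $c\ge\frac14\log Z-2$. Taking the supremum over trees completes the proof. ∎

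## Appendix E. Proof of Proposition 5 and Table 1

**• Lower bounds.** A complete tree of depth $\ell$ has weight $(5/4)^\ell$. An eluder sequence of length $m$ gives a tree that stops at the first edge labeled one. This tree is shattered because $\mathcal F$ contains the zero rule, and its weight is $1+m/4$. In particular, $m=\infty$ implies $H=\infty$.

**• Upper bounds.** Fix a shattered tree. Distinct leaves need distinct rules, so its weight is at most $|\mathcal F|$.

On any path, the nodes where the label zero is taken form an eluder sequence, because the other child of each such node is realizable. Thus every path has at most $m$ zeros, which also shows $\ell\le m$. A walk that takes the label one with probability $1/4$ reaches each leaf with probability at least $(3/4)^m4^{-\text{ones}}$. Summing over leaves bounds the weight by $(4/3)^m$.

For the remaining bound, give each node the largest depth of a complete tree that is shattered after the path to that node. This number does not increase along an edge, and it decreases for at least one child of every internal node. Designate one such child, and let a walk move to it with probability $q=\ell/(\ell+m)\le\frac12$. A path makes at most $\ell$ designated moves, so each leaf has probability at least
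$$q^\ell(1-q)^{m+\text{ones}}\ge q^\ell(1-q)^m4^{-\text{ones}}.$$
The weight is therefore at most $q^{-\ell}(1-q)^{-m}\le(e(1+m/\ell))^\ell$. The claim about finiteness now follows from Theorem 4. ∎

**• Entries of Table 1.** For a causal order, the tags are the elements of a partial order in which each element has finitely many predecessors. A sequence is admissible if it has no repetitions and no element appears after one of its successors. The rules are the finite down-sets. Every eluder sequence is an antichain, and every subset of a finite antichain is picked out by its down-closure. Hence $\ell=m=N$, where $N$ is the width. Streams are a special case.

For deletions, the tags are the round numbers. The last element of an eluder sequence requires all earlier elements to be deleted, so $m\le k+1$. Every labeling of the first $k+1$ rounds is realizable, so $\ell=m=k+1$.

For windows, singletons give $m=T$, and there are at most $(T+1)^2$ rules. All entries now follow from Proposition 5 and Theorem 4.

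## Appendix F. Proof of Theorem 6 and Corollary 7

Given predictable weights, let $M_{i,t}$ be the product of $e^{w_s\eta_s-w_s^2/2}$ over the rounds $s\le t$ of stream $i$. Let $U_{i,t}$ be the associated process from Lemma 12. In each round at most one $U_i$ changes, and its index is predictable. Therefore $Y_t=\prod_iU_{i,t}$ is a nonnegative supermartingale, without any independence between streams. For every cut $f$,
$$e^{\alpha X_t(f)}\le\prod_i(M_{i,t}^*)^\alpha\le(1-\alpha)^{-N}Y_t .$$
Lemma 3 gives $c_\alpha\le N\log\frac1{1-\alpha}$.

Now let $D=\Gamma+\log(1/\delta)$, let $v>1$ solve $v-1-\log v=D/N$, and take $\alpha=1-1/v$. Then (1) gives
$$\|S\|^2_{V^{-1}}\le\frac{2(D+N\log v)}{\alpha}=2Nv=\rho(N,D).$$

To bound $\rho$, put $s=\sqrt{2D/N}$. Since $\log(1+s+s^2/2)\le s$, we have
$$1+D/N\le v\le1+s+s^2/2\le\big(1+\sqrt{D/N}\big)^2.$$
This proves the bounds on $\rho$ stated in Section 4.2.

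For the corollary, the determinant–trace inequality allows $\Gamma=\frac d2\log(1+\frac T{d\lambda})$. The claim follows from $\hat\theta-\theta_\star=V^{-1}(S-\lambda\theta_\star)$ and $V\succeq\lambda I$. ∎

## Appendix G. Proof of Theorem 8

We choose the covariates so that a mixture of alternative distributions coincides with the true distribution of the noise. Steering a design by past noise also underlies the single-stream lower bounds [7, 8], and our rule resembles posterior matching [26].

Let $\kappa=a+b$, let $v>1$ solve $v-1-\log v=\kappa$, and put $\alpha=1-1/v$. It suffices to prove the claims with fixed multiples of $\zeta$ in place of $\zeta$.

**• Parameters.** Choose $\gamma\in(0,\alpha)$ with $\alpha(1+\gamma)<1$, and then $\epsilon\in(0,\min\{\frac12,\zeta/v\})$, small enough that
$$\frac{(1-\alpha+\epsilon)^{1+\gamma}}{1-\alpha(1+\gamma)}\le e^{\gamma(\kappa+\zeta/2)},\qquad\frac{1-\alpha+\epsilon}{1-\alpha+\gamma}\,e^{\gamma(v-\zeta)}<1.\tag{4}$$
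This is possible because, at $\epsilon=0$, the logarithms of the two left sides are $\gamma\kappa+O(\gamma^2)$ and $-\gamma\zeta+O(\gamma^2)$. Neither parameter depends on $N$.

**• The process.** Run the streams one after another, each for $n=\lceil\epsilon^{-2}e^{2(a+2\zeta)N}\rceil$ rounds. The first $N_1=\lceil aN/\kappa\rceil$ streams are *steered*: they use $x_t=\epsilon(-\phi_t,1)$, with $\phi_t\in[0,1]$ specified below. The other $N_2=N-N_1\le bN/\kappa$ streams use $x_t=(\epsilon,0)$.

For $\phi\in[0,1]$, let $u=(1,\phi)$ and $w_t=\langle u,x_t\rangle$, so that $|w_t|\le\epsilon$. Taking products and sums over the rounds $s\le t$ of stream $i$, define
$$M_{i,t}(\phi)=\prod_s(1+w_s\eta_s),\qquad A_{i,t}(\phi)=\sum_sw_s^2 .$$
Let $U_{i,t}(\phi)$ be the martingale from Lemma 12. Let $\Lambda'_t(\phi)$ be the product of these martingales over the steered streams, and $\Lambda''_t$ the product over the others. The latter does not depend on $\phi$. We omit $t$ for terminal values.

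In a steered round, the increment formula of Lemma 12 gives
$$\Lambda'_t(\phi)-\Lambda'_{t-1}(\phi)=G_t(\phi)\,(\phi-\phi_t)\,\eta_t,$$
where $G_t$ is a positive bounded function determined by earlier rounds. We choose
$$\phi_t=\frac{\int_0^1\phi\,G_t(\phi)\,d\phi}{\int_0^1G_t(\phi)\,d\phi}.$$
Then $\int_0^1\Lambda'(\phi)\,d\phi=1$ for every realization of the noise.

Let $P$ be the law of the noise, and let $\bar P$ extend it by an independent uniform $\phi$. Define a probability measure $Q$ by $dQ=\Lambda'\Lambda''\,d\bar P$. Under $Q$, the noise has density $\Lambda''$ with respect to $P$. Also, $\Lambda''$ is independent of $\phi$ and the steered streams under $\bar P$. Hence the law of these variables under $Q$ has density $\Lambda'$.

**• Size of the densities.** Fix $\phi$ and condition on the history at the start of stream $i$. For the analysis only, prolong the stream forever with weights $\epsilon$ and fresh signs, so that $M_{i,t}\to0$. By Lemmas 9 and 12, $U_i$ is dominated in $L^{1+\gamma}$, and its limit is at most $(1-\alpha+\epsilon)\sup_tM_{i,t}^\alpha$. Jensen's inequality, Lemma 9 and (4) then bound the conditional expectation of the terminal value $U_i^{1+\gamma}$ by $e^{\gamma(\kappa+\zeta/2)}$.

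Iterating over the streams gives
$$\mathbb E_Q(\Lambda')^\gamma\le e^{\gamma(\kappa+\zeta/2)N_1},\qquad\mathbb E_Q(\Lambda'')^\gamma\le e^{\gamma(\kappa+\zeta/2)N_2}.$$
By Markov's inequality, with $Q$-probability $1-o(1)$,
$$\Lambda'\le e^{(a+\zeta)N}\qquad\text{and}\qquad\Lambda''\le e^{(b+\zeta)N}.\tag{5}$$

**• Every stream runs long enough.** Let $E_1$ be the event that $M_{i,t}>\epsilon$ and $A_{i,t}>N^2$ for some $i$ and $t$. Since $\frac12(\sqrt{1+w}+\sqrt{1-w})\le e^{-w^2/8}$, the process $M_{i,t}^{1/2}e^{A_{i,t}/8}$ is a supermartingale under $\bar P$. Lemma 9 gives $\bar P(E_1)\le N\epsilon^{-1/2}e^{-N^2/8}$. Together with (5), this yields $Q(E_1)=o(1)$.

Let $E_2$ be the event that some stream ends with $A_i\le N^2$. For large $N$ this is impossible for an unsteered stream, where $A_i=\epsilon^2n$. For a steered stream, let $\bar\phi_i$ be the average of its values $\phi_t$. Then $A_i(\phi)\ge\epsilon^2n(\phi-\bar\phi_i)^2$. Under $\bar P$, the variable $\phi$ is uniform and independent of $\bar\phi_i$, so
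$$\bar P(E_2)\le2N^2e^{-(a+2\zeta)N}.$$
The event $E_2$ depends only on $\phi$ and the steered streams. Therefore $Q(E_2)\le o(1)+e^{(a+\zeta)N}\bar P(E_2)=o(1)$.

**• The maxima are large.** Let $F=\sum_i\log M_i^*$. Outside $E_1\cup E_2$, every stream ends with $M_i\le\epsilon$, so Lemma 12 gives $\Lambda'\Lambda''\le(1-\alpha+\epsilon)^Ne^{\alpha F}$. Applying Lemma 9 conditionally to each stream gives $\mathbb E_{\bar P}\,e^{(\alpha-\gamma)F}\le(1-\alpha+\gamma)^{-N}$. Hence, by (4),
$$Q\big(\{F\le(v-\zeta)N\}\setminus(E_1\cup E_2)\big)\le\Big(\frac{1-\alpha+\epsilon}{1-\alpha+\gamma}\,e^{\gamma(v-\zeta)}\Big)^N=o(1).$$

**• The cut.** We have shown that, with $Q$-probability $1-o(1)$, the event $E_1$ fails and $F>(v-\zeta)N$. In that case, cut each stream at a maximizer of $M_{i,t}(\phi)$. Each maximum is at least one, so $A:=\|u\|^2_{V-I}\le N^3$.

For $|s|\le\epsilon$ we have $\log(1+s)\le s-(1-\epsilon)s^2/2$. Thus $F\le\langle u,S\rangle-(1-\epsilon)A/2$, and
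$$\|S\|^2_{V^{-1}}\ge2(1-\epsilon)\langle u,S\rangle-(1-\epsilon)^2\|u\|_V^2\ge2(1-\epsilon)F-2\ge2Nv-4\zeta N-2 .$$
The smaller eigenvalue of $V$ is at most $\|u\|_V^2/\|u\|^2\le1+N^3$. The larger is at most $1+2\epsilon^2nN$. Hence $\frac12\log\det V\le(a+3\zeta)N$ for large $N$.

Let $E$ be the event that some cut satisfies these two bounds. It depends only on the noise, and $Q(E)=1-o(1)$. By (5),
$$P(E)\ge e^{-(b+\zeta)N}\,Q\big(E\cap\{\Lambda''\le e^{(b+\zeta)N}\}\big)\ge e^{-(b+2\zeta)N}$$
for large $N$. If $b=0$, then $\Lambda''=1$ and $P(E)=Q(E)\to1$. Rescaling $\zeta$ proves the first two claims.

**• The price.** Given $\alpha\in(0,1)$, take $v=1/(1-\alpha)$, $a=v-1-\log v$, $b=0$ and $\zeta<\frac12$. The event in the theorem intersects the event (1) with $\delta=\frac12$. Therefore
$$\alpha(2v-\zeta)N\le2(a+\zeta)N+2\log2+2c_\alpha .$$
Since $\alpha v-a=\log v$, this gives $c_\alpha\ge N(\log v-2\zeta)-\log2$. As $\zeta$ is arbitrary, the bound matches Theorem 6. ∎
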